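# A Short Proof of a Sharper Error Bound for the Clipped Poisson Binomial Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The clipped Poisson binomial mechanism (cPBM) estimates item frequencies under user-level distributed differential privacy. The main theorem of the paper that introduced it bounds the expected $l_2$-error by a clipping term plus a noise term. We prove this theorem from one identity, one variance computation and one use of the triangle inequality. The argument also gives a stronger bound. For data represented exactly in a Parseval frame of $D$ vectors in $\mathbb{R}^d$, with independent binomial draws as in the original protocol, the clipping term shrinks by a factor $\sqrt d$ and the noise term by a factor $\sqrt D$. Neither remaining constant can be lowered uniformly over frames, data and parameters.

## 1 INTRODUCTION

In federated frequency estimation, each of $n$ users holds a histogram over $d$ items, and a server wants their average. Secure aggregation [3] shows the server only the sum of the users' reports, and differential privacy (DP) limits what that sum reveals. Since one user may hold many items, contributions are first clipped to a threshold $C$. A low threshold discards data, while a high one calls for more noise.

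The authors of [2] quantify this trade-off for cPBM. In their protocol, user $i$ writes a histogram $\mathbf{x}_i\in\mathbb{R}^d$ as a coefficient vector $\mathbf{y}_i\in\mathbb{R}^D$, clips it, and reports binomial samples governed by parameters $m$ and $\theta$. Their main theorem [2, Theorem 1] says that the estimate $\hat{\mathbf{x}}$ of the average $\bar{\mathbf{x}}$ satisfies

$$
\mathbb{E}\|\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2\le\sqrt d\cdot\mathcal{E}(C),\qquad
\mathcal{E}(C):=\frac1n\sum_{i=1}^n(\|\mathbf{y}_i\|_2-C)_+ + C\sqrt{\frac{D}{4mn\theta^2}}. \tag{1}
$$

Their proof transfers the error to the coefficient space $\mathbb{R}^D$ and expands it there. We observe that the error is easier to handle in $\mathbb{R}^d$. Clipping multiplies $\mathbf{y}_i$ by a scalar, so after decoding it multiplies $\mathbf{x}_i$ by the same scalar. The rest of the error is a sum of independent centered vectors.

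**Contributions.** For the protocol of [2], restated with its assumptions in Section 2, we show the following.

- Eq. 1 has a self-contained proof of a few lines. The proof removes the leading $\sqrt d$, replaces $D$ by $d$, and bounds the root-mean-square error as well (Theorem 1).
- Neither term of the new bound can be multiplied by a universal constant below one (Proposition 1).
- The quantile rule for choosing $C$ follows without differentiation, including when norms are tied or the target rank is not an integer (Proposition 2).

Section 3 states the results and compares the arguments, and Section 4 concludes. The complete proofs are in App. A.

**Notations.** Vectors are bold, and $v[k]$ is coordinate $k$ of $\mathbf{v}$. We write $\mathbf{1}$ for the all-ones vector and $t_+=\max(t,0)$.

### 1.1 Related work

**Bounding user contribution.** Amin et al. [1] identify a quantile as the right threshold for scalar sums. The closest precedent for our proof is due to Huang, Liang and Yi [6, Lemma 3.1 of the arXiv version]. They bound the error of a clipped mean with Gaussian noise by treating clipping and noise separately, and we follow their outline. Liu et al. [8] study the $l_1$-error of histograms. Joseph and Kulesza [7] choose thresholds using the directions of the clipped vectors as well as their norms.

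**Poisson binomial mechanism.** The underlying mechanism, its mean and variance, and its combination with Kashin's representation come from Chen, Özgür and Kairouz [4]. Clipping in the coefficient space is introduced in [2], whose App. C.3 is the only earlier proof of Eq. 1 that we know.

**Noise in frame expansions.** Lyubarskii and Vershynin [9] use the fact that decoding through a Parseval frame does not enlarge errors. Computing the mean squared error caused by uncorrelated coefficient noise is standard in frame quantization; see Goyal, Vetterli and Thao [5]. We apply the first idea to clipping and the second to noise.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** Fix $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{R}^d$ and let $\bar{\mathbf{x}}=\frac1n\sum_i\mathbf{x}_i$. The parameters are $C>0$, $\theta\in(0,1/4]$ and an integer $m\ge1$. Expectations are over the binomial draws below. The protocol is that of Algorithms 1–3 in [2].

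**Data projection.** Let $U=[\mathbf{u}_1,\dots,\mathbf{u}_D]\in\mathbb{R}^{d\times D}$ be a Parseval frame (called a tight frame in [2]), meaning that $UU^\top=I_d$. Its $d$ rows are orthonormal, so $d\le D$ and

$$
\|U\mathbf{v}\|_2\le\|\mathbf{v}\|_2\quad\text{for all }\mathbf{v}\in\mathbb{R}^D,\qquad \sum_{k=1}^D\|\mathbf{u}_k\|_2^2=d. \tag{2}
$$

The first fact is Bessel's inequality. The second follows by summing the squared entries of $U$ row by row.

User $i$ computes a Kashin's representation $\mathbf{y}_i$ of $\mathbf{x}_i$. The only property of it that we use is $\mathbf{x}_i=U\mathbf{y}_i$.

**Clipped Poisson binomial mechanism.** User $i$ clips $\mathbf{y}_i$ to $a_i\mathbf{y}_i$, where $a_i=C/\max(C,\|\mathbf{y}_i\|_2)$. Independently over users and coordinates, the reports are drawn as

$$
Z_i[k]\sim\mathrm{Binom}\Big(m,\ \frac12+\frac{\theta}{C}\,a_i\,y_i[k]\Big).
$$

The success probabilities are valid because $|a_i\,y_i[k]|\le C$.

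**Aggregation and decoding.** The server receives the integer sum $\mathbf{S}=\sum_i\mathbf{Z}_i$, which secure summation with any modulus greater than $mn$ provides. It outputs

$$
\hat{\mathbf{x}}=\frac{C}{mn\theta}\,U\Big(\mathbf{S}-\frac{mn}{2}\mathbf{1}\Big). \tag{3}
$$

## 3 OUR ANALYSIS

### 3.1 The error of cPBM

**Theorem 1 (Error of cPBM).** In the setting of Section 2,

$$
\mathbb{E}\|\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2\le\sqrt{\mathbb{E}\|\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2^2}\le\frac1n\sum_{i=1}^n(\|\mathbf{y}_i\|_2-C)_+ + C\sqrt{\frac{d}{4mn\theta^2}}. \tag{4}
$$

Since $1\le d\le D$, the right side is at most $\mathcal{E}(C)\le\sqrt d\cdot\mathcal{E}(C)$. Thus Theorem 1 gives Eq. 1 at full strength.

App. A.1 contains the proof. It writes the error as one noise vector minus $n$ fixed vectors, one for each user's clipping loss, and adds up their lengths.

**Proposition 1 (Sharpness).** If either term on the right of Eq. 4 is multiplied by a constant $c<1$, the resulting bound on $\mathbb{E}\|\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2$ fails for some choice of frame, data and parameters allowed in Section 2 (proof in App. A.2).

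**Remark on simplicity.** Besides Jensen's inequality and the mean and variance of a binomial, the proof in [2] uses five steps:

1. an entrywise Cauchy–Schwarz estimate that moves the error to $\mathbb{R}^D$;
2. a coordinatewise expansion of the second moment into squared bias and variance;
3. subadditivity of the square root;
4. a coordinatewise evaluation of the norm of the bias;
5. a comparison of $l_2$ and $l_1$ norms across users.

Our proof replaces all five by Eq. 2 and a single triangle inequality. Dropping step 1 is what removes the dimension factors.

Dropping step 4 also repairs a gap. That step equates $\|\sum_i\mathbf{v}_i\|_2$ with $(\sum_i\|\mathbf{v}_i\|_2^2)^{1/2}$ for the clipping losses $\mathbf{v}_i$. The equality already fails for two identical clipped users, although the inequality it is used to reach is true.

**Remark on novelty.** The tools are standard, and we do not claim to shorten the Gaussian argument of [6]. That lemma does not cover cPBM, which clips in a redundant frame and has data-dependent, non-Gaussian noise. Our contribution is to show that, in the data space, these features cost nothing beyond Eq. 2 and the binomial moments, and that the resulting constants are sharp.

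### 3.2 Bounding contribution optimally

Order the norms $\|\mathbf{y}_i\|_2$ as $r_1\ge\dots\ge r_n$. Both $\mathcal{E}(C)$ and the right side of Eq. 4 have the form

$$
F_\tau(C)=\frac1n\sum_{i=1}^n(r_i-C)_++\tau C.
$$

In [2], the threshold is found by setting the derivative to zero. That equation has no solution unless $n\tau$ is an integer. The following form of the classical formula for a sum of largest entries [10, 11] covers every case (proof in App. A.3).

**Proposition 2 (Minimizing the bound).** Let $0<\tau\le1$ and $s=\lceil n\tau\rceil$. Then $F_\tau$ attains its minimum over $[0,\infty)$ at $C=r_s$, and

$$
F_\tau(r_s)=\frac1n\Big(\sum_{i<s}r_i+(n\tau-s+1)\,r_s\Big).
$$

For $\tau>1$, the minimum is at $C=0$.

Taking $\tau=\sqrt{D/(4mn\theta^2)}$, when this is at most one, recovers the $(1-\tau)$-quantile rule of [2]. For Eq. 4, the same rule applies with $d$ in place of $D$. A threshold of zero means outputting $\mathbf{0}$, whose error $\|\bar{\mathbf{x}}\|_2$ is at most $F_\tau(0)$ by Eq. 2.

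As in [2], the quantile minimizes an upper bound. The true error may be smallest elsewhere; see [7] for empirical evidence in the Gaussian case.

## 4 CONCLUSION

Writing the error of cPBM directly in the data space gives a short proof of the main theorem of [2] and removes two dimension factors. The mechanism is unchanged, so the sharper bound applies with the same privacy guarantee and communication cost.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 1

Since $\mathbb{E}\mathbf{S}=\frac{mn}{2}\mathbf{1}+\frac{m\theta}{C}\sum_ia_i\mathbf{y}_i$ and $U\mathbf{y}_i=\mathbf{x}_i$, Eq. 3 gives

$$
\hat{\mathbf{x}}-\bar{\mathbf{x}}=\underbrace{\frac{C}{mn\theta}\sum_{k=1}^D\big(S[k]-\mathbb{E}S[k]\big)\mathbf{u}_k}_{\mathbf{w}}\;-\;\frac1n\sum_{i=1}^n(1-a_i)\mathbf{x}_i. \tag{5}
$$

The $S[k]$ are independent. Each is a sum of $mn$ independent bits, so its variance is at most $mn/4$. By Eq. 2,

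$$
\mathbb{E}\|\mathbf{w}\|_2^2=\Big(\frac{C}{mn\theta}\Big)^2\sum_{k=1}^D\mathrm{Var}(S[k])\,\|\mathbf{u}_k\|_2^2\le\frac{C^2d}{4mn\theta^2},
$$

$$
\|(1-a_i)\mathbf{x}_i\|_2\le(1-a_i)\|\mathbf{y}_i\|_2=(\|\mathbf{y}_i\|_2-C)_+.
$$

Applying the triangle inequality for the norm $(\mathbb{E}\|\cdot\|_2^2)^{1/2}$ to Eq. 5 gives the second inequality of Eq. 4. The first is Jensen's inequality. ∎

**Remark on independence.** Independence between coordinates is needed only to replace $D$ by $d$. If just the users are independent, the first fact in Eq. 2 gives $\mathbb{E}\|\mathbf{w}\|_2^2\le(\frac{C}{mn\theta})^2\sum_k\mathrm{Var}(S[k])\le\frac{C^2D}{4mn\theta^2}$. The same proof then bounds the error by $\mathcal{E}(C)$, which still implies Eq. 1.

### A.2 Proof of Proposition 1

Take $n=m=1$ and $U=I_d$, with any $d$, $C$ and $\theta$.

If $\mathbf{x}_1=\mathbf{0}$, every coordinate of $\hat{\mathbf{x}}$ is $\pm C/(2\theta)$. The error is therefore always $C\sqrt d/(2\theta)$. This equals the noise term, and the clipping term is zero, so the noise term cannot be reduced.

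If $\mathbf{x}_1=t\mathbf{1}$ with $t\sqrt d>C$, Jensen's inequality and Eq. 5 give

$$
\mathbb{E}\|\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2\ge\|\mathbb{E}\hat{\mathbf{x}}-\bar{\mathbf{x}}\|_2=t\sqrt d-C.
$$

The right side is the clipping term. It grows without bound in $t$ while the noise term stays fixed. Multiplying it by $c<1$ therefore makes the bound fail for large $t$. ∎

### A.3 Proof of Proposition 2

Suppose $\tau\le1$. Set $\lambda_i=1$ for $i<s$, $\lambda_s=n\tau-s+1$, and $\lambda_i=0$ for $i>s$. These weights lie in $[0,1]$ and sum to $n\tau$. Hence, for every $C\ge0$,

$$
nF_\tau(C)\ge\sum_{i=1}^n\lambda_i(r_i-C)+n\tau C=\sum_{i=1}^n\lambda_ir_i.
$$

At $C=r_s$, equality holds term by term.

If $\tau>1$, then $(r_i-C)_+\ge r_i-C$ gives $F_\tau(C)\ge F_\tau(0)+(\tau-1)C\ge F_\tau(0)$. ∎
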